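# Exact Resolution Limits for DOAs Estimation with Large Sparse Arrays and Proportionally Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse arrays can identify more directions of arrival (DOAs) than they have sensors, but existing bounds do not determine how many can be found from a given number of snapshots. We determine this number to leading order for a class of deterministic arrays that contains nested arrays, coprime arrays and asymptotically shortest Golomb rulers. In our setting the number of sensors $M$ tends to infinity, the number $K$ of incoherent Gaussian sources is proportional to $M$, and the number of snapshots $T$ is proportional to $\ln M$. The spatial frequencies are independent with a common bounded density, and the array signal-to-noise ratios (SNRs) are bounded above and below. A source is resolved if it is located to within $M^{-1-b}$, for a fixed $b\in(0,1)$. Apart from jump points, the optimal expected number of resolved sources equals, up to $o(M)$, the expected size of the minimizer of an explicit log-determinant criterion. For these Golomb rulers with equal powers, the resolvable fraction jumps from zero to one at a closed-form threshold. For nested and coprime arrays, a positive fraction remains unresolvable throughout this regime. The main tool is a dimension-free relation between mutual information and the Bayes risk of covariance estimation, which needs only a noise floor and a third-moment bound.

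## I. Introduction

Direction-of-arrival (DOA) estimation benefits from sparse linear arrays because $M$ sensors can generate on the order of $M^2$ distinct lags [1]. Nested arrays [2] and coprime arrays [3] can therefore identify more sources than sensors. Identifiability, however, presumes an exact covariance matrix. With finite data, every estimator breaks down below some threshold in signal-to-noise ratio (SNR) or in the number of snapshots, and a designer needs to know where this threshold lies.

The coarray Cramér-Rao bound (CRB) [4] describes only small errors. The threshold is usually predicted by approximating outlier probabilities [5] or by the Ziv-Zakai bound (ZZB) [6]. Zhang, Shi and Gu [7] proposed an explicit approximate ZZB on the mean square error (MSE) of sorted DOAs, and used it for both overdetermined and underdetermined estimation. Later work treats the ordered prior directly [8], [9]. These bounds do not come with an estimator that attains the predicted threshold.

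In the other direction, [10] gives numbers of snapshots that suffice for coarray ESPRIT. For random measurement matrices, sharp recovery conditions are known at fixed sparsity [11]. When the sparsity $K$ exceeds $M$, the scaling $(K/M)^2$ of the number of snapshots is known up to constants or logarithms [12], [13]. To our knowledge, no exact threshold is known for a deterministic array with $K$ proportional to $M$. There are three obstacles.

- A binary test compares two configurations, whereas the threshold is set by the competition among $e^{\Theta(M\ln M)}$ unordered configurations of interfering sources.
- Sharp thresholds are commonly proved by averaging over a random matrix [11], [14]. A fixed array offers no such randomness.
- The DOAs enter through the covariance. The relation between mutual information and minimum MSE [15], which drives all-or-nothing theorems in additive Gaussian models [16], does not apply to them directly.

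In this paper, we solve the problem for large sparse arrays with randomly placed incoherent sources, when $K$ is proportional to $M$, the array SNRs are of constant order, and $T$ is proportional to $\ln M$. Theorem 1 gives the number of resolvable sources, with a converse and a matching estimator. It rests on Theorem 2, a counterpart of [15] for covariance estimation. Theorem 3 evaluates the answer for asymptotically shortest Golomb rulers, where equal powers lead to an all-or-nothing threshold. Theorem 4 shows that nested and coprime arrays never resolve almost all sources in this regime. The estimator uses a posterior mean, and we make no claim about its computational cost.

Table I lists the notation. Section II gives the model and Section III collects known tools. Section IV derives the limit, Section V evaluates it for specific arrays, and Section VI concludes.

**Table I. List of Notations**

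| Notation | Description |
|---|---|
| $\mathbb T$, $\lvert u\rvert$ | The circle $\mathbb R/\mathbb Z$, and the distance of $u\in\mathbb T$ from $0$ |
| $\lVert A\rVert$, $\lVert A\rVert_p$ | Operator norm and Schatten $p$-norm |
| $A\succeq B$ | $A-B$ is positive semidefinite |
| $H$, $h$, $I(\cdot\,;\cdot)$, $D$ | Entropy, differential entropy, mutual information, relative entropy |
| $X^t$ | The first $t$ snapshots |
| $C$, $C_\varepsilon$ | Constants depending only on $c$, or on $c$ and $\varepsilon$, which may change between lines |

## II. Signal Model, MSE and Resolved Sources

Let $M$ sensors lie at distinct integers $d_1,\dots,d_M\in[0,L]$, in units of half a wavelength. A DOA $\theta$ has spatial frequency $\omega=\frac12\sin\theta\in\mathbb T$ and steering vector $a(\omega)=[e^{-j2\pi d_m\omega}]_{m=1}^M$. The snapshots are
$$x(t)=\sum_{k=1}^K a(\omega_k)s_k(t)+n(t).$$
Here $s_k(t)\sim\mathcal{CN}(0,\gamma_k/M)$ and $n(t)\sim\mathcal{CN}(0,I)$ are mutually independent, so $\gamma_k$ is the array SNR of source $k$. Given $\vartheta=(\omega_k,\gamma_k)_{k\le K}$, the snapshots are independent $\mathcal{CN}(0,R)$ vectors with
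$$R=I+\sum_{k=1}^K v_kv_k^{\mathrm H},\qquad v_k=\sqrt{\gamma_k/M}\;a(\omega_k).\tag{1}$$
All limits are taken as $M\to\infty$, and $c\ge1$ is fixed.

**Assumption 1.** $M/c\le K\le cM$. The $\omega_k$ are independent and have a common density bounded by $c$. The $\gamma_k$ lie in $[1/c,c]$. They are either deterministic, or random and independent of the frequencies.

This includes the prior of [7] on any fixed closed sector inside $(-90^\circ,90^\circ)$.

**Assumption 2.** The sensors are partitioned into subarrays. An ordered pair of sensors from different subarrays is a *cross pair*, and its lag $d_m-d_n$ is a *cross lag*. The following hold.

1. $L\le cM^2$.
2. The pairs inside subarrays generate at most $cM$ distinct lags.
3. Each lag is generated by at most $c$ cross pairs.
4. There is a beampattern $g(u)=\sum_l g_le^{j2\pi lu}$, summed over cross lags, such that $|g_l|\le c/M^2$, $g(0)=1$, and $\sup_{|u|\ge M^{-1-b}}|g(u)|\to0$ for every $b\in(0,1)$.

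**Assumption 3.** $T=\lfloor\tau\ln M\rfloor$ for a fixed $\tau>0$.

*Example 1.* Let $P$ and $Q$ be of the same order. The nested array has subarrays $\{1,\dots,P\}$ and $\{(P+1)i:1\le i\le Q\}$. For $\gcd(P,Q)=1$, the coprime array has subarrays $\{Pi:0\le i<Q\}$ and $\{Qi:1\le i<2P\}$. In both cases a lag comes from at most two cross pairs, and all but $O(M)$ integers in $(0,PQ)$ are cross lags. Averaging $e^{j2\pi lu}$ over these lags gives $|g(u)|=O(M^{-2}|u|^{-1}+M^{-1})$. Hence Assumption 2 holds.

*Example 2.* A Golomb ruler has distinct nonzero lags. We call it asymptotically shortest if $L=(1+o(1))M^2$, as in Singer's construction [17]. For such rulers, [18, Theorem 1.2] gives
$$\Big|\sum_me^{j2\pi d_mu}\Big|\le o(M)+\frac{M}{2L|u|}$$
uniformly in $u$. Hence Assumption 2 holds with single-sensor subarrays and $g(u)=(|\sum_me^{j2\pi d_mu}|^2-M)/(M^2-M)$.

An estimator knows the law of $\vartheta$ and returns $K$ frequencies $\hat\omega_i$. Fix $b\in(0,1)$ and put $\Delta=M^{-1-b}$. This tolerance lies between the beamwidth, of order $M^{-2}$, and the mean source spacing, of order $M^{-1}$. Source $k$ is *resolved* if some $\hat\omega_i$ is within $\Delta$ of $\omega_k$. Define
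$$N_b=\sup_{\text{estimators}}\mathbb E\{\text{number of resolved sources}\}.$$

This quantity governs the optimally matched MSE with cutoff $\Delta$ [19],
$$\mathrm{MMSE}_\Delta=\inf_{\text{estimators}}\mathbb E\min_\pi\frac1K\sum_k\min\{|\hat\omega_{\pi(k)}-\omega_k|^2,\Delta^2\},$$
where $\pi$ ranges over permutations. Call a source *isolated* if no other source is within $2\Delta$ of it. The expected number of other sources is at most $4cK^2\Delta=o(M)$. Isolated resolved sources use distinct estimates, so for $b<b'<1$,
$$1-N_b/K\le\Delta^{-2}\,\mathrm{MMSE}_\Delta\le1-N_{b'}/K+o(1).\tag{2}$$
The sorted MSE of the DOAs used in [7], measured in radians, is at least $4\,\mathrm{MMSE}_\Delta$.

## III. Preliminaries

The relative entropy between $\mathcal{CN}(0,A)$ and $\mathcal{CN}(0,B)$ is the loss
$$\ell(A,B)=\mathrm{Tr}(B^{-1}A)-M-\ln\det(B^{-1}A).$$
For $A,B\succeq I$, adding $\ell(B,A)\ge0$ gives
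$$\ell(A,B)\le\mathrm{Tr}[(B^{-1}-A^{-1})(A-B)]\le\|A-B\|_1.\tag{3}$$

Put $\hat R_t=\mathbb E[R\mid X^t]$. The Bayes risk and the mutual information after $t$ snapshots are
$$\ell_t=\mathbb E\,\ell(R,\hat R_t)=\mathbb E\ln\det\hat R_t-\mathbb E\ln\det R,\qquad I_t=I(R;X^t)=I(\vartheta;X^t).$$
The sequence $\ell_t$ is nonincreasing. The sequence $I_t$ is concave, because the snapshots are conditionally independent and identically distributed. Since Gaussian laws maximize entropy,
$$\Gamma_t:=\ell_t-(I_{t+1}-I_t)=\mathbb E\ln\det(\pi e\hat R_t)-h(x(t+1)\mid X^t)\ge0.\tag{4}$$

We use three published inequalities.

- *Stam's inequality* [20]. Let $x\in\mathbb C^M$ have a smooth positive density $p$ and a finite second moment. If its score $r=-\partial\ln p/\partial\bar x$ is square integrable, then $h(x)\ge\ln\det(\pi e(\mathbb E\,rr^{\mathrm H})^{-1})$.
- *Talagrand's inequality* [21]. A law $\mu$ can be coupled to a circular Gaussian law $\mu_0$ with covariance at most $\lambda I$ so that the mean squared distance is at most $\lambda D(\mu\|\mu_0)$.
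- *The matrix Chernoff inequality* [22, Theorem 5.1.1]. If $Y$ is a sum of independent $M\times M$ matrices lying between $0$ and $cI$, then $\mathbb E\|Y\|\le[(e^u-1)\|\mathbb EY\|+c\ln M]/u$ for every $u>0$.

## IV. Derivation of the Resolution Limit

### A. Main Result

Let $\Pi(A)$ be the matrix $A$ with its cross-pair entries set to zero, and put
$$G(\omega)=\frac1M\big[a(\omega)a(\omega)^{\mathrm H}-\Pi(a(\omega)a(\omega)^{\mathrm H})\big].$$
For $S\subseteq\{1,\dots,K\}$, define
$$R_S=R-\sum_{k\notin S}\gamma_kG(\omega_k),\qquad\Lambda(S)=\ln\det R_S-\ln\det R.$$
Thus $R_S$ would be the covariance if the sources outside $S$ reached different subarrays with independent waveforms. Since $R_S\succeq I$ and $\mathrm{Tr}R_S=\mathrm{Tr}R\le CM$, we have $|\Lambda(S)|\le CM$. Define
$$V_M(\tau)=\frac1M\,\mathbb E\min_S\{|S|+\tau\Lambda(S)\},\tag{5}$$
and let $S_\tau$ be a minimizer.

After multiplication by $\ln M$, the criterion charges $\ln M$ nats for each described source. There are about $M^2$ beams, but the order of the sources is irrelevant, which saves about $\ln M$ nats per source. The sources left undescribed cost $\Lambda(S)$ nats per snapshot.

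**Theorem 1.** *Under Assumptions 1–3, the following hold for every $b\in(0,1)$.*

*(a) $I_T=(V_M(\tau)+o(1))\,M\ln M$.*

*(b) For any fixed $0<\tau_-<\tau<\tau_+$,*
$$\mathbb E|S_{\tau_-}|-o(M)\le N_b\le\mathbb E|S_{\tau_+}|+o(M).$$

*(c) If $V_M\to V$ pointwise and $V$ is differentiable at $\tau$, then $\ell_T/M\to V'(\tau)$ and*
$$\lim\frac{N_b}{M}=\lim\frac{\mathbb E|S_\tau|}{M}=\rho(\tau):=V(\tau)-\tau V'(\tau).$$

In case (c), (2) gives $\mathrm{MMSE}_\Delta=(1-M\rho(\tau)/K+o(1))\Delta^2$. The limit $\rho(\tau)$ does not depend on $b$.

### B. Information and Covariance Estimation

The main difficulty is to bound $I_T$ from below. The next theorem reduces this to covariance estimation. It uses no array structure and no relation between $T$ and $M$.

**Theorem 2.** *Let $R\succeq I$ be any random $M\times M$ Hermitian matrix with $\mathbb E\,\mathrm{Tr}R^3\le cM$. Given $R$, let the snapshots be independent $\mathcal{CN}(0,R)$ vectors. Then, for all $M\ge1$ and $T\ge2$,*
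$$0\le\sum_{t=0}^{T-1}\ell_t-I_T\le\frac{CMT}{(\ln T)^{1/12}}.$$

By (4), this says that the predictive law of the next snapshot is nearly Gaussian at most times, in relative entropy per coordinate, even when $T\ll M$. The proof is in Appendix A. Its first step adapts the Hermite argument for scores from the entropic central limit theorem [23], [24]. Near-Gaussianity of a new measurement also plays a central role in [25], where it comes from a random measurement vector.

We need three lemmas, proved in Appendices B and C under Assumptions 1–3. Divide $\mathbb T$ into the $M^2$ arcs $[i/M^2,(i+1)/M^2)$, called *cells*.

**Lemma 1.** *(a) For Hermitian $A$ with $\|A\|\le1$, the function $\phi_A(\omega)=\mathrm{Tr}(AG(\omega))$ satisfies $|\phi_A|\le2$ and $\int_{\mathbb T}\phi_A^2\le c/M$. The set $\{|\phi_A|>\varepsilon\}$ meets at most $C_\varepsilon M$ cells.*

*(b) $\mathbb E[R^2\mid\omega_k]\preceq CI$, $\ \mathbb E\,\mathrm{Tr}R^3\le CM$, and $\mathbb E\|R\|=o(\ln M)$.*

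The second lemma limits the entropy of anything that can be nearly decoded, even if the data determine which sources it concerns.

**Lemma 2.** *Let $Y$ take at most $3^K$ values and have any joint law with $(\vartheta,X^T)$. Let $W$ be a finitely valued function of $(\vartheta,Y)$ with $H(W\mid X^T)=O(M)$. For fixed $\tau'>\tau$ and $T'=\lfloor\tau'\ln M\rfloor$,*
$$H(W)\le I_T-T\,\frac{I_{T'}-I_T}{T'-T}+o(M\ln M).$$

**Lemma 3.** *(a) Suppose that a list of $O(M)$ cells has been computed from some snapshots, and that $s\to\infty$ further snapshots are available. Then some estimator resolves all sources in the listed cells, except $o(M)$ in expectation.*

*(b) $N_b\ge(1-C\tau^{-1/2}-o(1))K$.*

### C. Proof of Theorem 1

The functions $V_M$ are concave, uniformly Lipschitz and zero at $0$. Every subsequence therefore has a pointwise convergent subsequence, and we may assume $V_M\to V$. Both $N_b$ and $|S_\tau|$ are nondecreasing in $\tau$. Hence (b) follows by applying (c) at differentiability points in $(\tau_-,\tau)$ and $(\tau,\tau_+)$.

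The line $\tau'\mapsto(\mathbb E|S_\tau|+\tau'\,\mathbb E\Lambda(S_\tau))/M$ lies above $V_M$ and touches it at $\tau$. At a differentiability point it converges to the tangent of $V$, so $\mathbb E|S_\tau|/M\to\rho(\tau)$.

The remaining claims use the following identity, valid for every $Q\succeq I$ and every $S$:
$$\ell(R,Q)=\Lambda(S)+\ell(R_S,Q)+\sum_{k\notin S}\gamma_k\phi_{Q^{-1}}(\omega_k).\tag{6}$$

*Step 1: Upper bound on the information.* We use a two-part description, as in [26]. Fix $\varepsilon\in(0,1)$, take $S=S_\tau$, and write
$$R_S=I+\sum_{k\in S}v_kv_k^{\mathrm H}+\sum_{k\notin S}\Pi(v_kv_k^{\mathrm H}).$$
For $k\in S$, round $\omega_k$ to precision $\varepsilon/M^2$ and $\gamma_k$ to precision $\varepsilon$. By Assumption 2, the last sum lies in a fixed real vector space of dimension at most $cM$. The positive semidefinite matrices of trace at most $c^2M$ in this space have a trace-norm $\varepsilon M$-net of size $e^{C_\varepsilon M}$. Replace the last sum by a nearest net point.

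The resulting matrix $Q\succeq I$ satisfies $\|Q-R_S\|_1\le C\varepsilon M$, because $L\le cM^2$. Thus $\ell(R_S,Q)\le C\varepsilon M$ by (3). The number of multisets of size $n\le K$ from $C_\varepsilon M^2$ items is at most $M^ne^{C_\varepsilon M}$. Therefore
$$H(Q)\le\mathbb E|S_\tau|\ln M+C_\varepsilon M.$$

To control the last term of (6), first fix a deterministic set $S$ and a net point. Condition on the SNRs and on $(\omega_k)_{k\in S}$, which fixes the corresponding $Q$. By Lemma 1, the other sources satisfy $|\phi_{Q^{-1}}(\omega_k)|>\varepsilon$ independently, each with probability at most $c^2/(\varepsilon^2M)$. More than $\varepsilon M$ of them do so with probability at most $2^K(c^2/(\varepsilon^2M))^{\varepsilon M}$. This still tends to zero after summing over the $e^{C_\varepsilon M}$ sets and net points.

The last term of (6) is always $O(M)$, so its expectation is at most $C\varepsilon M+o(M)$. Consequently,
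$$I_T\le H(Q)+I(\vartheta;X^T\mid Q)\le H(Q)+T\,\mathbb E\,\ell(R,Q)\le(V(\tau)+C\tau\varepsilon+o(1))M\ln M.\tag{7}$$

*Step 2: Lower bound on the information, and the converse.* Pass to a subsequence on which $I_{\lfloor\tau\ln M\rfloor}/(M\ln M)$ converges for all $\tau$ to a concave Lipschitz function $i(\tau)$. By (7), $i\le V$. Theorem 2 applies by Lemma 1(b), and gives
$$\frac1{M\ln M}\sum_{T\le t<T'}\ell_t\to i(\tau')-i(\tau)$$
for all $\tau'>\tau$. Since $\ell_t$ is monotone, $\ell_T/M\to i'(\tau)$ wherever $i$ is differentiable. Fix such a $\tau$, some $\varepsilon>0$, and any sequence of estimators, which we may take to be deterministic. Define
$$S=\{k:|\phi_{\hat R_T^{-1}}(\omega_k)|>\varepsilon\},\qquad S'=\{k\notin S:\ k\text{ is resolved}\}.$$

Divide $\mathbb T$ also into $\lceil1/\Delta\rceil$ equal *coarse arcs*. Let $W$ consist of the multiset of cells of the sources in $S$ and the multiset of coarse arcs of the sources in $S'$. Given $X^T$, these cells come from a list of size $C_\varepsilon M$ by Lemma 1, and these arcs from a list of size $6K$. Hence $H(W\mid X^T)\le C_\varepsilon M$.

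If a value $w$ has $n$ cells and $n'$ arcs, a union bound over distinct source indices gives
$$\Pr(W=w)\le(cK/M^2)^n(cK\Delta)^{n'}.$$
It follows that
$$H(W)\ge(\mathbb E|S|+b\,\mathbb E|S'|)\ln M-CM.\tag{8}$$
Apply Lemma 2 with $Y=(S,S')$, and let $\tau'\downarrow\tau$. This gives
$$\limsup\frac{\mathbb E|S|+b\,\mathbb E|S'|}{M}\le i(\tau)-\tau i'(\tau).\tag{9}$$

On the other hand, (6) with $Q=\hat R_T$ gives $\mathbb E\Lambda(S)\le\ell_T+c^2\varepsilon M$. The set $S$ is a competitor in (5), so
$$\liminf\frac{\mathbb E|S|}{M}\ge V(\tau)-\tau i'(\tau)-\tau c^2\varepsilon.\tag{10}$$
Comparing (9) with (10) and letting $\varepsilon\to0$ yields $i(\tau)\ge V(\tau)$. Thus $i=V$ on a dense set, and hence everywhere. The limit does not depend on the subsequence, which proves (a) and the claim about $\ell_T$.

With $i=V$, (9) and (10) also give $\limsup\mathbb E|S'|/M\le\tau c^2\varepsilon/b$. At most $|S|+|S'|$ sources are resolved. Letting $\varepsilon\to0$ proves $\limsup N_b/M\le\rho(\tau)$.

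*Step 3: Achievability.* Choose a differentiability point $\tau_0<\tau$ and put $T_0=\lfloor\tau_0\ln M\rfloor$. List the cells that meet $\{|\phi_{\hat R_{T_0}^{-1}}|>\varepsilon\}$. There are at most $C_\varepsilon M$ of them. By (10), they contain at least $(\rho(\tau_0)-\tau c^2\varepsilon-o(1))M$ sources in expectation. Apply Lemma 3(a) with the remaining $T-T_0$ snapshots. Finally let $\varepsilon\to0$ and $\tau_0\uparrow\tau$. Concavity and differentiability at $\tau$ give $\rho(\tau_0)\to\rho(\tau)$. ∎

## V. Evaluation for Specific Arrays

### A. Golomb Rulers

For single-sensor subarrays, the minimization over $2^K$ sets reduces to a scalar problem. Put $\chi(m)=m-1-\ln m$.

**Theorem 3.** *Let Assumptions 1–3 hold with single-sensor subarrays, as in Example 2. Let the SNRs be deterministic, with $M^{-1}\sum_k\delta_{\gamma_k}\to\nu$ weakly. Then $V_M\to V$, where*
$$\begin{aligned}V(\tau)={}&\min_{m>0}\Big\{\tau\chi(m)+\int\min[1+\tau\ln(1+\gamma m),\ \tau\gamma m]\,d\nu(\gamma)\Big\}\\&-\tau\min_{m>0}\Big\{\chi(m)+\int\ln(1+\gamma m)\,d\nu(\gamma)\Big\}.\end{aligned}\tag{11}$$
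*If $V$ is differentiable at $\tau$ and $m$ attains the first minimum, then*
$$N_b/M\to\nu\{\gamma:\ \tau[\gamma m-\ln(1+\gamma m)]>1\}.\tag{12}$$

*In particular, suppose that all SNRs equal $\gamma$ and $K/M\to\kappa$. Let $m$ be the positive root of $\gamma m^2+(1+\kappa\gamma-\gamma)m=1$, and put*
$$\tau^*=\frac{\kappa}{\ln(1+\kappa\gamma)-\kappa\ln(1+\gamma m)-\chi(m)}.\tag{13}$$
*For every $b\in(0,1)$, $N_b/K\to0$ if $\tau<\tau^*$, and $N_b/K\to1$ if $\tau>\tau^*$.*

The proof is in Appendix D. The second minimum in (11) and its fixed-point equation are familiar from randomly spread multiple access [27], [28]. Table II evaluates (13).

**Table II. The Threshold $\tau^*$, in Snapshots per $\ln M$**

| $K/M$ | $\gamma=0$ dB | $\gamma=10$ dB | $\gamma=20$ dB |
|---|---|---|---|
| $1/2$ | 5.64 | 0.71 | 0.28 |
| $1$ | 8.87 | 1.96 | 1.23 |
| $2$ | 18.20 | 7.57 | 6.62 |

The denominator of (13) has $\gamma$-derivative $\kappa/(1+\kappa\gamma)-(1-m)/\gamma$. This is nonnegative because $m\ge1/(1+\kappa\gamma)$. For $\kappa>1$, we have $\gamma m\to1/(\kappa-1)$ as $\gamma\to\infty$. Hence
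$$\inf_{\gamma>0}\tau^*=\frac{\kappa}{1-(\kappa-1)\ln\frac{\kappa}{\kappa-1}}.\tag{14}$$
Below this value of $T/\ln M$, no fixed array SNR allows a positive fraction of the sources to be resolved. For $\kappa=2$, the value is about $6.52$.

For comparison, the weight of the *a priori* term in the equal-power expression of [7] is at most $(1-\gamma^2/(2+\gamma)^2)^{KT}$. It is negligible for every $\tau>0$, so it does not detect the threshold (13). Yet for $\tau<\tau^*$, (2) shows that the sorted MSE is at least $M^{-2-o(1)}$, far above the squared beamwidth of order $M^{-4}$.

### B. Nested and Coprime Arrays

A uniform subarray merges sources that share one of its beams. This changes the behavior qualitatively.

**Theorem 4.** *Let Assumptions 1–3 hold with two subarrays, one of which is uniformly spaced, as in Example 1. There is $\delta=\delta(c,\tau)>0$ such that, for every $b\in(0,1)$,*
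$$\delta-o(1)\le1-N_b/K\le C\tau^{-1/2}+o(1).$$
*In particular, the sorted MSE is at least $M^{-2-o(1)}$ for every $\tau$.*

*Proof.* The upper bound is Lemma 3(b). For the lower bound, let the uniform subarray have spacing $P$. Write $a=a_1+a_2$, where $a_1$ is supported on that subarray and $a_2$ on the other. Then $G=(a_1a_2^{\mathrm H}+a_2a_1^{\mathrm H})/M$.

Fix an integer $n$ and divide $\mathbb T$ into $nM$ equal arcs. Let $U$ be a set of $n$ sources whose values $P\omega_k$ lie in one arc. Up to scalar phases, their vectors $a_1(\omega_k)$ are within $2\pi\sqrt M/n$ of a common vector. Hence
$$\sum_{k\in U}\gamma_kG(\omega_k)=E_1+E_2,$$
where $E_1,E_2$ are Hermitian, $\operatorname{rank}E_1\le2$, $\|E_1\|\le2cn$ and $\|E_2\|_1\le4\pi c$. Since $R_S\succeq I$, every $S\supseteq U$ satisfies
$$\Lambda(S\setminus U)-\Lambda(S)\le\ln\det(I+|E_1|+|E_2|)\le2\ln(1+2cn)+4\pi c.$$
Choose $n$ larger than $2\tau$ times the right-hand side. Then removing $U$ lowers $|S|+2\tau\Lambda(S)$, so $S_{2\tau}$ cannot contain $U$.

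The density of $P\omega_k$ on $\mathbb T$ is at most $c$. Thus at least $nM/(2c)$ arcs have probability at least $1/(2nM)$. Since $K\ge M/c$, each of these holds $n$ or more sources with probability bounded away from zero. Therefore $K-\mathbb E|S_{2\tau}|\ge\delta K$ for large $M$. Theorem 1(b) and (2) complete the proof. ∎

*Remark (coherent sources).* Incoherence is essential. Suppose instead that a group of sources shares one waveform, $s_k(t)=\beta_ks(t)$, with $s(t)\sim\mathcal{CN}(0,1)$ and fixed coefficients satisfying $M|\beta_k|^2\le c$. Reveal this waveform and the contributions of all other sources. The data then reduce to the single vector $\|s\|\sum_k\beta_ka(\omega_k)$ in white noise. They therefore carry at most $M\ln(1+c^2T)$ nats about the frequencies of the group.

Let $W$ be the multiset of coarse arcs of the resolved members of the group. Its entropy is $O(M)$ given the data, and also given the frequencies of the group. Hence $H(W)\le M\ln(1+c^2T)+O(M)$. The count behind (8) now shows that only $o(M)$ members can be resolved in expectation when $T=M^{o(1)}$.

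## VI. Conclusions

We determined, to leading order and apart from jump points, how many randomly placed incoherent sources a large sparse array can resolve under Assumptions 1–3. The answer is the expected size of the minimizer of $|S|+\tau\Lambda(S)$, in both the overdetermined and the underdetermined case. Asymptotically shortest Golomb rulers with equal powers have the sharp threshold (13), whereas nested and coprime arrays always leave a positive fraction unresolved in this regime.

Our error terms decay slowly, so the results do not quantify the accuracy of these limits for small arrays. We also have not shown that the CRB is attained above the threshold, or that the limit can be reached in polynomial time.

## Appendix A: Proof of Theorem 2

Since $R\succeq I$, we have $\mathbb E\,\mathrm{Tr}R\le cM$. Hence $\ell_t\le M\ln c$ and $0\le\Gamma_t\le M\ln c$. By (4), we must bound $\sum_{t<T}\Gamma_t$.

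Let $x$ be an additional snapshot, and put
$$J_t=\mathbb E\big\|\mathbb E[R^{-1}x\mid X^t,x]\big\|^2.$$
This sequence is nondecreasing and at most $\mathbb E\,\mathrm{Tr}R^{-1}\le M$. Put $\delta=T^{-1/2}$. All but at most $\sqrt T$ indices satisfy $J_{t+1}-J_t\le\delta M$. It suffices to show $\Gamma_{t+1}\le CM(\ln T)^{-1/12}$ for each such index.

Write $Z=X^t$, $y=x(t+1)$ and $\hat R=\hat R_{t+1}$. Define
$$r(x)=\mathbb E[R^{-1}\mid Z,x]\,x,\qquad P=\mathbb E[R^{-1}\mid Z,x,y],\qquad r^+=Px.$$
Then $r^+$ is the score of $x$ given $(Z,y)$, and $\mathbb E\|r^+-r(x)\|^2=J_{t+1}-J_t\le\delta M$.

*Step 1: Given $R$, the score is nearly linear.* Put $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. Given $(Z,R)$, the pairs $(x,y)$, $(y,x)$ and $(u,v)$ have the same law, and each determines the others. Hence $Px-r(x)$, $Py-r(y)$ and $Pu-r(u)$ all have mean square at most $\delta M$. It follows that
$$\mathbb E\Big\|r(u)-\frac{r(x)+r(y)}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2\delta M.\tag{15}$$

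Given $(Z,R)$, expand $r$ into Hermite components under $\mathcal{CN}(0,R)$. Only odd degrees occur, since $r(-x)=-r(x)$. Condition the vector in (15) on $(Z,R,u)$. By Mehler's formula, the result is $r(u)$ with its degree-$n$ component multiplied by $1-2^{(1-n)/2}$. This factor is at least $1/2$ for $n\ge3$.

The degree-one component is complex linear, because $r(jx)=jr(x)$. Write it as $Bx$, with $B=B(Z,R)$. We obtain
$$\mathbb E\|r(x)-Bx\|^2\le25\delta M.\tag{16}$$
Since $Bx$ is an orthogonal projection of $r(x)$, and $R^{-1}x$ has degree one,
$$\mathbb E\|B\|_2^2\le\mathbb E\|Bx\|^2\le M,\qquad\mathbb E\,\mathrm{Tr}B=\mathbb E\,(R^{-1}x)^{\mathrm H}r(x)=J_t.\tag{17}$$

*Step 2: One snapshot nearly determines $B$.* Draw $R'$ from the posterior given $(Z,y)$, conditionally independently of $(R,x)$. Put $B'=B(Z,R')$ and $E=B'-B$. The triples $(Z,R,x)$, $(Z,R,y)$ and $(Z,R',y)$ have the same law. Thus (16) gives $\mathbb E\|Ey\|^2\le100\delta M$.

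Conditional independence gives $I(y;R,R'\mid Z)\le2I(y;R\mid Z)\le2M\ln c$. Hence
$$h(y\mid Z,R,R')\ge M\ln(\pi e)-2M\ln c.$$
Comparison with the Gaussian density of precision $\Phi=I+E^{\mathrm H}E/\delta$ gives
$$h(y\mid Z,R,R')\le\mathbb E\,y^{\mathrm H}\Phi y+M\ln\pi-\mathbb E\ln\det\Phi.$$
Since $\mathbb E\,y^{\mathrm H}\Phi y\le(c+100)M$, we conclude that $\mathbb E\ln\det\Phi\le CM$.

Each singular value of $E$ above $\delta^{1/4}$ contributes at least $\frac14\ln T$ to $\ln\det\Phi$. Their expected number is therefore at most $CM/\ln T$. By Hölder's inequality and (17),
$$\mathbb E\|E\|_{3/2}^{3/2}\le\delta^{3/8}M+(CM/\ln T)^{1/4}(4M)^{3/4}\le CM(\ln T)^{-1/4}.\tag{18}$$

*Step 3: The score is nearly Gaussian.* Put $\xi=r^+-\hat R^{-1}x$. We have $\mathbb E[r^+x^{\mathrm H}\mid Z,y]=I$ and $\mathbb E[xx^{\mathrm H}\mid Z,y]=\hat R$. Therefore
$$\Xi:=\mathbb E[\xi\xi^{\mathrm H}\mid Z,y]=\mathbb E[r^+(r^+)^{\mathrm H}\mid Z,y]-\hat R^{-1}.\tag{19}$$
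Taking traces gives $\mathbb E\|\xi\|^2=J_{t+1}-\mathbb E(\hat R^{-1}x)^{\mathrm H}r^+$. Moreover, $\mathbb E[R\mid Z,y,R']=\hat R$, so (17) gives
$$\mathbb E(\hat R^{-1}x)^{\mathrm H}B'x=\mathbb E\,\mathrm{Tr}(\hat R^{-1}B'\hat R)=\mathbb E\,\mathrm{Tr}B'=J_t.$$
Combining these two identities,
$$\mathbb E\|\xi\|^2=J_{t+1}-J_t+\mathbb E(\hat R^{-1}x)^{\mathrm H}(Bx-r^+)+\mathbb E\,\mathrm{Tr}(\hat R^{-1}ER).$$
Here $\mathbb E\|\hat R^{-1}x\|^2\le M$ and $\|\hat R^{-1}\|\le1$. By (16), (18) and Hölder's inequality,
$$\mathbb E\|\xi\|^2\le\delta M+6\sqrt\delta M+(\mathbb E\|E\|_{3/2}^{3/2})^{2/3}(\mathbb E\,\mathrm{Tr}R^3)^{1/3}\le CM(\ln T)^{-1/6}.$$

*Step 4: Conclusion.* Apply Stam's inequality given $(Z,y)$, then use (19) and $\ln(1+z^2)\le z$ for $z\ge0$:
$$\Gamma_{t+1}\le\mathbb E\ln\det(I+\hat R\,\Xi)\le\mathbb E\|\hat R^{1/2}\Xi^{1/2}\|_1\le(cM\,\mathbb E\|\xi\|^2)^{1/2}\le CM(\ln T)^{-1/12}.\qquad∎$$

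## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) We have $\|G(\omega)\|_1\le2$, so $|\phi_A|\le2$. Each Fourier coefficient of $\phi_A$ is $1/M$ times a sum of at most $c$ entries of $A$, and no entry is used twice. Parseval's identity gives $\int\phi_A^2\le c\|A\|_2^2/M^2\le c/M$.

Bernstein's inequality for trigonometric polynomials gives $|\phi_A'|\le4\pi cM^2$. A cell that meets $\{|\phi_A|>\varepsilon\}$ therefore contributes at least $1/(C_\varepsilon M^2)$ to the integral. This proves the count.

(b) Condition on the SNRs. We have $\|v_k\|^2\le c$. Since $\int aa^{\mathrm H}=I$, we also have $\mathbb Ev_kv_k^{\mathrm H}\preceq(c^2/M)I$. Put $F=R-I$ and $F_k=F-v_kv_k^{\mathrm H}$. By independence,
$$\mathbb EF_k^2\preceq(\mathbb EF_k)^2+c\,\mathbb EF_k\preceq CI.$$
The first claim follows from $R^2\preceq2(I+v_kv_k^{\mathrm H})^2+2F_k^2$. The second follows from
$$\mathrm{Tr}F^3=\sum_k\|Fv_k\|^2\le2\sum_k(v_k^{\mathrm H}F_k^2v_k+c^3).$$
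The matrix Chernoff inequality gives $\limsup\mathbb E\|F\|/\ln M\le c/u$ for every $u>0$, which proves the third. ∎

*Proof of Lemma 2.* The variable $Y$ may depend on the noise. We remove this dependence by a transport argument in the spirit of [29].

Let $\tilde X$ be a sequence of snapshots that is independent of $Y$ given $\vartheta$. Let $p$ be the density of $X^T$, and let $q(\cdot\mid w)$ be the density of $\tilde X^T$ given $W=w$. Put $f(w,X)=\ln[q(X\mid w)/p(X)]$. Then $\mathbb Ef(W,\tilde X^T)=I(W;\tilde X^T)$. By data processing,
$$\begin{aligned}\mathbb Ef(W,X^T)&=I(W;X^T)-D(P_{W,X^T}\|P_{W,\tilde X^T})\\&\ge I(W;X^T)-I(Y;X^T\mid\vartheta)\ge H(W)-O(M).\end{aligned}$$

Both densities are Gaussian mixtures whose scores have the form $AX$ with $0\preceq A\preceq I$. Consequently,
$$|f(w,X)-f(w,X')|\le\|X-X'\|_2(\|X\|_2+\|X'\|_2).$$
Couple $X^T$ and $\tilde X^T$ given $(\vartheta,Y)$ by Talagrand's inequality. For each value of $\vartheta$, the information between $Y$ and $X^T$ is at most $K\ln3$. Hence
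$$\mathbb E\|X^T-\tilde X^T\|_2^2\le K\ln3\cdot\mathbb E\|R\|=o(M\ln M).$$
Both matrices have mean squared norm $O(M\ln M)$. The Cauchy-Schwarz inequality now gives $I(W;\tilde X^T)=H(W)-o(M\ln M)$. The same holds with $T'$ in place of $T$.

Finally, $U_t=I(\vartheta;\tilde X^t\mid W)=I_t-I(W;\tilde X^t)$ is concave in $t$, with $U_0=0$. Thus $U_T\ge T(U_{T'}-U_T)/(T'-T)$, which gives the claim. ∎

## Appendix C: Proof of Lemma 3

Take the uniform grid of $n_0=C_0M^2$ points on $\mathbb T$ containing $0$. Choose the integer $C_0=C_0(c)$ so that $n_0>2L$ and $|g(u)-1|\le1/8$ for $|u|\le1/n_0$. Let $\tilde\omega_k$ be $\omega_k$ rounded down to the grid. It lies in the same cell as $\omega_k$.

For each cross lag $l$, choose one cross pair $(m_l,n_l)$ generating it, and put
$$z_t(\omega)=M\sum_lg_l\,x_{m_l}(t)\overline{x_{n_l}(t)}\,e^{j2\pi l\omega}=x(t)^{\mathrm H}A_\omega x(t).$$
Then $\|A_\omega\|_2\le C$. Given $\vartheta$, the mean and the second absolute moment of $z_t(\omega)$ are
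$$\psi(\omega)=\sum_k\gamma_kg(\omega-\omega_k),\qquad\mu(\omega)=|\psi(\omega)|^2+\mathrm{Tr}(A_\omega RA_\omega^{\mathrm H}R).$$
Using $s$ fresh snapshots, say that a grid point *passes* if
$$\Big|\frac1s\sum_tz_t(\omega)\Big|>\frac1{2c}\qquad\text{and}\qquad\frac1s\sum_t|z_t(\omega)|^2\le\sqrt s.$$
Put $\bar g(\omega)=\mathbb Eg(\omega-\omega_1)$. Parseval's identity on the circle and on the grid gives
$$\int|g|^2\le C/M^2,\qquad\sum_{\omega\in\mathrm{grid}}|\bar g(\omega)|^2\le C/M^2.\tag{20}$$

*True sources pass.* The $k$-th term of $\psi(\tilde\omega_k)$ has modulus at least $7/(8c)$. Given $\omega_k$ and the SNRs, the other terms have total variance at most $C/M$, and their total mean has modulus at most $cK|\bar g(\tilde\omega_k)|$. Each value of $\tilde\omega_k$ has probability at most $c/n_0$. By (20), the sum of these other terms has mean square at most $C/M$.

Also, $\mathrm{Tr}(ARA^{\mathrm H}R)\le\|AR\|_2\|A^{\mathrm H}R\|_2$, so Lemma 1(b) gives $\mathbb E\mu(\tilde\omega_k)\le C$. By the Chebyshev and Markov inequalities,
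$$\Pr(\tilde\omega_k\text{ does not pass})\le C/\sqrt s+o(1).\tag{21}$$

*Few other points pass.* Call a grid point *spurious* if it is farther than $\Delta/4$ from every source. At such a point, $\psi$ equals
$$\psi_0(\omega)=\sum_k\gamma_kg_{\mathrm{far}}(\omega-\omega_k),\qquad g_{\mathrm{far}}(u)=g(u)\mathbf 1\{|u|>\Delta/4\}.$$
By the Cauchy-Schwarz inequality, the mean of $g_{\mathrm{far}}(\omega-\omega_1)$ differs from $\bar g(\omega)$ by at most $C\sqrt\Delta/M$. Thus, given the SNRs, (20) shows that $|\mathbb E\psi_0(\omega)|\le1/(8c)$ at all but $O(1)$ grid points.

The fourth central moment of $\psi_0(\omega)$ is at most
$$C\big(M^{-1}\sup|g_{\mathrm{far}}|^2+M^{-2}\big)=o(1/M).$$
Summing Markov's inequality over the grid shows that the expected number of spurious points with $|\psi|>1/(4c)$ is $o(M)$.

Now condition on $\vartheta$ and the earlier snapshots, and consider a point with $|\psi|\le1/(4c)$. If $\mu\le2\sqrt s$, the first passing condition has probability at most $C/\sqrt s$. If $\mu>2\sqrt s$, the second has probability at most $C/s$, because a Gaussian quadratic form satisfies $\mathbb E|z|^4\le C(\mathbb E|z|^2)^2$. In both cases the point passes with probability at most $C/\sqrt s$.

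*Proof of (a).* Accept the grid points in listed cells that pass. There are $O(M)$ candidates, so only $o(M)$ spurious points are accepted in expectation. Select a maximal set of accepted points with pairwise distances above $\Delta/2$. At most $K$ selected points are nonspurious. Delete or add arbitrary points to obtain exactly $K$ estimates. The expected number of deletions is $o(M)$.

Every source whose $\tilde\omega_k$ is accepted lies within $\Delta$ of a selected point. Each deletion loses at most one isolated source, and only $o(M)$ sources are not isolated, in expectation. Together with (21), this proves (a).

*Proof of (b).* We may assume that $\tau$ is large. Put $s=\lfloor\tau/11\rfloor$, test every grid point on $\lceil10\ln M\rceil$ disjoint blocks of $s$ snapshots, and accept by majority. A point with $|\psi|\le1/(4c)$ passes each block with probability at most $0.1$. By Hoeffding's inequality, it is accepted with probability at most $M^{-3}$. By (21) and Markov's inequality, $\tilde\omega_k$ is rejected with probability at most $C/\sqrt s+o(1)$. The same selection rule proves (b). ∎

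## Appendix D: Proof of Theorem 3

Here $R_S=z_SI+\sum_{k\in S}v_kv_k^{\mathrm H}$, with $z_S=1+M^{-1}\sum_{k\notin S}\gamma_k$. Define
$$f_S(m)=\frac1M\sum_{k\in S}\ln(1+\gamma_km)+z_Sm-1-\ln m.$$
The function
$$mf_S'(m)=z_Sm+\frac1M\sum_{k\in S}\frac{\gamma_km}{1+\gamma_km}-1$$
has slope at least $1$. Its zero $m_S\in[1/(1+c^2),1]$ minimizes $f_S$. We claim that
$$\mathbb E\max_S\big|\ln\det R_S-Mf_S(m_S)\big|=o(M).\tag{22}$$

*The mean.* Fix $S$ and put $\hat m=\mathrm{Tr}R_S^{-1}/M$. For $k\in S$, the matrix $A_k=(R_S-v_kv_k^{\mathrm H})^{-1}$ is independent of $\omega_k$. It satisfies $\|A_k\|\le1$ and $|\mathrm{Tr}A_k-M\hat m|\le1$. Moreover,
$$q_k:=v_k^{\mathrm H}A_kv_k=\gamma_k\big[\mathrm{Tr}A_k/M+\phi_{A_k}(\omega_k)\big].\tag{23}$$
Lemma 1 gives $\mathbb E|q_k-\gamma_k\hat m|\le C/\sqrt M$. The Sherman-Morrison formula, applied to $\mathrm{Tr}(R_S^{-1}R_S)=M$, gives
$$1=z_S\hat m+\frac1M\sum_{k\in S}\frac{q_k}{1+q_k}.$$
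By the slope bound, $\mathbb E|\hat m-m_S|\le C/\sqrt M$.

For $k\notin S$, we have $R_{S\cup\{k\}}=(R_S-\gamma_kI/M)+v_kv_k^{\mathrm H}$. The matrix in parentheses is at least $I$ and is independent of $\omega_k$. The matrix determinant lemma and the estimate used for (23) give
$$\mathbb E[\ln\det R_{S\cup\{k\}}-\ln\det R_S]=\ln(1+\gamma_km_S)-\gamma_km_S+O(M^{-1/2}).$$
Also, $M(f_{S\cup\{k\}}-f_S)(m)=\ln(1+\gamma_km)-\gamma_km$ and $|m_{S\cup\{k\}}-m_S|\le C/M$. Hence $M\min f_S$ has the same increment, up to $O(M^{-1/2})$. The two quantities agree at $S=\emptyset$. Summing the increments gives, uniformly in $S$,
$$|\mathbb E\ln\det R_S-Mf_S(m_S)|\le C\sqrt M.$$

*Uniform concentration.* By (23), $\ln\det R_S$ differs from a quantity independent of $\omega_k$ by at most $c|\phi_{A_k}(\omega_k)|$. Its Doob martingale differences are therefore bounded by $4c$ and have conditional variances at most $C/M$. For each fixed $\lambda>0$, it follows that
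$$\mathbb E\exp\{\pm\lambda(\ln\det R_S-\mathbb E\ln\det R_S)\}\le C_\lambda.$$
The expected maximum deviation over all $S$ is thus at most $[(K+1)\ln2+\ln C_\lambda]/\lambda$. Since $\lambda$ is arbitrary, (22) follows.

*The limit.* Insert (22) into (5) and exchange the minima over $S$ and $m$. For fixed $m$, source $k$ contributes $1+\tau\ln(1+\gamma_km)$ if it is included, and $\tau\gamma_km$ otherwise. The minimizers lie in a fixed compact interval, so weak convergence gives (11).

Freezing a minimizing $m$ and the set of SNRs in (12) gives an affine function of $\tau$ that lies above $V$ and touches it. At a differentiability point this is the tangent, and its intercept is $\rho(\tau)$. Theorem 1(c) then gives (12).

For equal SNRs, the two branches of the first minimum in (11) can be minimized separately. This yields $V(\tau)=\min\{\kappa,\tau\mathcal C\}$, where
$$\mathcal C=\ln(1+\kappa\gamma)-\min_{m>0}\{\chi(m)+\kappa\ln(1+\gamma m)\}.$$
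The constant $\mathcal C$ is positive, since $\ln(1+\gamma m)<\gamma m$, and it is the denominator of (13). Hence $\rho(\tau)=0$ for $\tau<\tau^*$ and $\rho(\tau)=\kappa$ for $\tau>\tau^*$. ∎
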